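\documentclass[runningheads,11pt]{llncs}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Regret Analysis of Dynamic Pricing with Adversarially-Censored Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Regret Analysis of Censored Pricing}
\institute{}
\maketitle

\begin{abstract}
Xu, Wang, Chen and Wang showed that their algorithm C20CB has regret $\tilde O(\sqrt T)$ when a noisy linear demand is censored by adversarial inventories. We give a short, self-contained proof of this theorem. It rests on a tangent-line inequality: at \emph{every} admissible price, the lost revenue is at most an explicit constant times the squared derivative of the revenue. This makes local strong concavity, the burn-in analysis and the large-horizon assumption unnecessary. The same inequality gives a one-paragraph proof of regret $O(\sqrt{T\log(4/\delta)})$, with probability $1-\delta$, for a policy that explores at only two prices.
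\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who learns demand from sales sees only part of it, because customers who arrive after a stockout leave no record. If the seller does not control the stock either, the best price also changes from one period to the next.

\begin{example}[Fish Market]
A stall sells whatever the boats landed that morning, and nothing keeps overnight. At low prices it is sure to sell out, so its revenue is linear in the price. At high prices it never sells out. The range of prices between these regimes moves with the size of the catch.
\end{example}

Because of the linear piece, the revenue is not strongly concave. Xu, Wang, Chen and Wang~\cite{XWCW}, who introduced this problem, therefore establish strong concavity near each optimal price. They then show that their algorithm stays in these moving neighborhoods once it has enough data. We prove their theorem without locating the optimal price.

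\subsection{Problem Overview}\label{sec:overview}

\noindent\fbox{\parbox{0.96\textwidth}{In each period $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item An inventory level $\gamma_t$ is announced, and the seller posts a price $p_t$.
\item A hidden demand $d_t(p_t)$ is drawn.
\item The seller sees the sales $D_t=\min\{\gamma_t,d_t(p_t)\}$, earns $p_tD_t$, and discards what is left.
\end{enumerate}}}

\medskip\noindent
The benchmark posts the best price for each $\gamma_t$. The inventories may be fixed in advance, as in \cite{XWCW}, or may depend on the past.

\subsection{Summary of Contributions}

We prove the main theorem of \cite{XWCW} for their algorithm and under their assumptions (Theorem~\ref{thm:main}). The argument is simpler in two ways.
\begin{enumerate}
\item \emph{One global inequality replaces the local analysis.} Lemma~\ref{lem:tangent} takes the place of their seven-part lemma on the revenue function. We need no unimodality, uniqueness of the optimum, or neighborhood of strong concavity. Hence we need no burn-in counts and no assumption that $T$ is large.
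\item \emph{The error bars need only be approximately valid.} We ask only that each interval lie within $\tilde O(T^{-1/4})$ of the derivative it estimates. The bias constants then never have to be computed, and one argument applies whether or not some interval contains zero.
\end{enumerate}
A reader who wants only the rate, for some algorithm, needs just Lemma~\ref{lem:tangent} and Theorem~\ref{thm:plugin}.

\paragraph{Novelty.}
Our contribution is the route through Lemma~\ref{lem:tangent}. The algorithm C20CB is due to \cite{XWCW}. So are the derivative formula, the estimation ideas in Lemma~\ref{lem:est}, and the final harmonic sum. We derive all of these again and use none of their lemmas.

\subsection{Paper Structure}

Section~\ref{sec:related} credits earlier work. Sections~\ref{sec:setup} and~\ref{sec:alg} restate the model and the algorithm. Section~\ref{sec:regret} contains the whole proof of the main theorem. Section~\ref{sec:disc} treats the two-price policy, and Section~\ref{sec:concl} concludes.

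\section{Related Works}\label{sec:related}

\paragraph{Data-driven dynamic pricing.}
Regret of order $\sqrt T$ is classical for uncensored pricing when the loss is quadratic near the optimum \cite{KL,BR}. Uniformly random prices, which C20CB uses to estimate a mean from threshold indicators, appear earlier in \cite{FGY}.

\paragraph{Pricing with inventory concerns.}
We know of no proof of the guarantee for C20CB other than the original one. Zhang, Wang and Luo~\cite{ZWL} obtain regret $\tilde\Theta(T^{2/3})$ in a nonparametric version of the problem. They also observe that, in the model of \cite{XWCW}, uncensored samples at two high prices identify the demand and the noise law. Section~\ref{sec:disc} uses this design. We have not seen the appendix in which they develop the observation, and we claim no priority for the resulting policy. Han, Ding and Zhang~\cite{HDZ} analyze explore-then-commit through derivative errors, in a model where the seller chooses the stock and strong concavity is assumed.

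\paragraph{From small derivatives to small loss.}
Lemma~\ref{lem:tangent} is an inequality of Polyak--\L ojasiewicz type, a known substitute for strong concavity \cite{Polyak,KNS}. Levi, Roundy and Shmoys~\cite{LRS} turn a small subgradient into a small relative error for the newsvendor problem. Comparing a concave demand with a linear one is a standard device in pricing theory; see, for example, \cite{CPP}.

\section{Problem Setup}\label{sec:setup}

\begin{assumption}[Linear Demand]\label{as:linear}
The demand is $d_t(p)=a-bp+N_t$, where $a$, $b$ and the law of the noise $N_t$ are unknown.
\end{assumption}

\subsection{Definitions}

\begin{definition}[Distributional Functions]
Let $F$ be the CDF of $N_t$, and let $G(x):=\int_{-\infty}^xF=\E(x-N_t)_+$. Put $x_t(p):=\gamma_t-a+bp$, so that the unsold stock is $\gamma_t-D_t=(x_t(p_t)-N_t)_+$.
\end{definition}

\begin{definition}[Revenue and Regret]
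The expected sales are $S_t(p):=\gamma_t-G(x_t(p))$, and the expected revenue is $r_t(p):=pS_t(p)$. With $r_t^*:=\max_{p\ge0}r_t(p)$, let $\mathit{Regret}:=\sum_{t=1}^T\bigl(r_t^*-r_t(p_t)\bigr)$.
\end{definition}

\subsection{Assumptions}

\begin{assumption}[Boundedness]
For known positive constants, $0<a\le a_{\max}$, $b\in[b_{\min},b_{\max}]$, $|N_t|\le c$ and $\gamma_t\ge\gamma_{\min}$. Posted prices must lie in $[0,p_{\max}]$.
\end{assumption}

\begin{assumption}[Noise Distribution]
The $N_t$ are i.i.d.\ with mean zero, and $N_t$ is independent of the past and of $(\gamma_t,p_t)$. The CDF $F$ is $L_F$-Lipschitz.
\end{assumption}

\begin{assumption}[Inequalities of Parameters]\label{as:ineq}
With $\gamma_0:=a_{\max}-b_{\min}p_{\max}+c$,
\[
\gamma_0<\gamma_{\min}\le\gamma_t<a-c,\qquad a-bp_{\max}-c>0,\qquad \frac a{2b}\le p_{\max}.
\]
\end{assumption}

Thus the stock sells out at price $0$, demand is positive at every admissible price, and demand at $p_{\max}$ is at most $\gamma_0$. These are the assumptions of \cite{XWCW}, without their conditions that $\gamma_t>2c$ and that $T$ is large. Constants in $O(\cdot)$ depend only on $a_{\max},b_{\min},b_{\max},c,\gamma_{\min},p_{\max},L_F$.

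Differentiating the revenue gives
\begin{equation}\label{eq:deriv}
r_t'(p)=\gamma_t-G(x_t(p))-bp\,F(x_t(p)).
\end{equation}
Since $G$ is $1$-Lipschitz, $r_t'$ is $(2b+b^2p_{\max}L_F)$-Lipschitz on $[0,p_{\max}]$.

\section{Algorithm Design}\label{sec:alg}

We restate C20CB (Closest-To-Zero Confidence Bound) from \cite{XWCW}. Let $T\ge2$, $\delta\in(0,1)$ and $\tau:=\lceil\sqrt T\rceil$. The tuning parameters are proportional to a confidence scale $\ell$. One of them is $C_N:=(c+a_{\max}+b_{\max}p_{\max})\ell$. The others, $C_a,C_b,C_\tau$, are positive constant multiples of $\ell$ whose values will not matter. The grid is
\[
\Delta:=\frac{C_a+C_bp_{\max}}{\sqrt\tau},\qquad M:=\Bigl\lfloor\frac c{2\Delta}\Bigr\rfloor,\qquad w_k:=2k\Delta\quad(k=-M,\dots,M).
\]
The scale $\ell$, written $\sqrt{\frac12\log\frac2{\eta\delta}}$ in \cite{XWCW}, is the positive solution of
\begin{equation}\label{eq:ell}
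2e^{-2\ell^2}=\frac{\delta\Delta}{10cT}.
\end{equation}
This says that $\ell e^{2\ell^2}$ is a constant multiple of $T\sqrt\tau/\delta$, so $\ell^2=\Theta(\log(T/\delta))$.

\subsection{Stage 1: Pure Exploration}

For $t\le\tau$, draw $p_t$ uniformly from $[0,p_{\max}]$. For $i=1,2,3$, put $\gamma_{i,t}:=\gamma_0+\frac i4(\gamma_t-\gamma_0)$ and $e_{i,t}:=\ind[D_t\ge\gamma_{i,t}]$. Define $\hat b$ and $\hat a$ by
\begin{equation}\label{eq:ab}
\frac1{\hat b}=\frac1\tau\sum_{t=1}^\tau\frac{4p_{\max}(e_{1,t}-e_{2,t})}{\gamma_t-\gamma_0},\qquad
\hat a=\frac1\tau\sum_{t=1}^\tau\bigl(\hat bp_{\max}e_{3,t}+\gamma_{3,t}\bigr).
\end{equation}
If the first sum is zero, give $\hat b$ any positive value.

\subsection{Stage 2: Optimistic Strategy}

Let $\Pi$ be the projection onto $[0,p_{\max}]$. To \emph{play arm $k$} in period $t$ is to post
\[
p_{k,t}:=\Pi\bigl((w_k+\hat a-\gamma_t)/\hat b\bigr)
\]
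and to record $\ind[D_t<\gamma_t]$ and $\gamma_t-D_t$. Let $F_k$ and $G_k$ be the averages of these two records over the $n_k$ earlier plays of arm $k$. (The variable called $G_k$ in \cite{XWCW} is $c$ minus ours.) The arm's \emph{interval} $I_{k,t}$ has center and radius
\[
\hat r_{k,t}:=\gamma_t-G_k-\hat b\,p_{k,t}F_k,\qquad
\Delta_k:=\frac{C_N}{\sqrt{n_k}}+\frac{C_\tau}{\sqrt\tau},
\]
with $C_b$ in place of $C_\tau$ while $n_k=1$. Stage 2 begins by playing each arm once. Each later period is a \emph{decision period}, and follows one of two rules.
\begin{enumerate}[label=(\Alph*)]
\item If $\hat u_t:=2\gamma_t-2c-\hat a-C_a/\sqrt\tau\ge0$, or if all intervals lie above $0$, post $\Pi(\hat a/(2\hat b))$ and record nothing.
\item Otherwise play the arm $k_t$ whose interval is closest to $0$, preferring larger $k$ in ties.
\end{enumerate}

\paragraph{Reading of the pseudocode.}
The pseudocode in \cite{XWCW} has two misprints: $\gamma_0$ for $\gamma_t$ in $\hat r_{k,t}$, and, in one place, $\ind[D_t\le\gamma_t]$ for $\ind[D_t<\gamma_t]$. We follow the formulas analyzed in their appendix. Their initial radius involves two unspecified constants, which we read as the Hoeffding coefficients of that appendix, $C_F=\ell$ and $C_G=(a_{\max}+c)\ell$. The projection $\Pi$ enforces the price range that their model requires.

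\section{Regret Analysis}\label{sec:regret}

\begin{theorem}[Regret]\label{thm:main}
Under Assumptions~\ref{as:linear}--\ref{as:ineq}, for any adversarial inventory sequence, C20CB satisfies $\mathit{Regret}=O\bigl(\sqrt T\log(T/\delta)\bigr)$ with probability at least $1-\delta$.
\end{theorem}

\noindent The proof has three parts:
\begin{enumerate}[itemsep=0pt]
\item A small derivative implies a quadratically small loss.
\item Each interval is close to the derivative it estimates.
\item The posted price has a small derivative.
\end{enumerate}

\begin{lemma}[Tangent-Line Inequality]\label{lem:tangent}
For every $t$ and every $p\in[0,p_{\max}]$,
\[
r_t^*-r_t(p)\le\frac{a^2}{4b}\,\min\Bigl\{1,\ \frac{r_t'(p)^2}{\gamma_t^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Drop the index $t$. Since $S(p)\ge0$ and $S(q)\le a-bq$ for all $q$, we have $0\le r(p)\le r^*\le a^2/(4b)$. This gives the first bound.

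The function $S$ is concave and nonincreasing, because $G'=F$. So it lies below its tangent at $p$:
\[
S(q)\le A-Bq\quad\text{for all }q,\qquad\text{where } B:=-S'(p)\ge0,\quad A:=S(p)+Bp.
\]
Taking $q=0$ gives $A\ge S(0)=\gamma$. Also $4Br(q)\le4Bq(A-Bq)\le A^2$ for all $q\ge0$, so $4Br^*\le A^2$. Finally $r'(p)=S(p)-Bp$, so $A^2-r'(p)^2=4Br(p)$. Therefore
\[
\bigl(A^2-r'(p)^2\bigr)\,r^*=4Br^*\,r(p)\le A^2\,r(p).
\]
Rearranging gives $r^*-r(p)\le r^*\,r'(p)^2/A^2$, and the second bound follows. \qed
\end{proof}

Put $\eps:=\ell/\sqrt\tau$, so that $\Delta=\Theta(\eps)$. Our goal is $\mathit{Regret}=O(T\eps^2)$. Lemma~\ref{lem:tangent} always gives $\mathit{Regret}=O(T)$, so we may assume that $\eps$ is below a suitable constant. In particular, $\Delta\le c$. We write
\[
y\approx z\quad\text{for}\quad|y-z|=O(\eps),\ \text{uniformly in $t$ and $k$.}
\]

The only outside result we need is the Hoeffding--Azuma inequality \cite[Lemma~A.7]{CBL}. If $Z_1,\dots,Z_n$ are martingale differences and each lies, given the past, in an interval of length $R$, then for every $\lambda>0$,
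\begin{equation}\label{eq:azuma}
\Pr\Bigl[\Bigl|\frac1n\sum_{j=1}^nZ_j\Bigr|>\frac{R\lambda}{\sqrt n}\Bigr]\le2e^{-2\lambda^2}.
\end{equation}

\begin{lemma}[Estimation Error]\label{lem:est}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\hat a\approx a$ and $\hat b\approx b$.
\item $x_t(p_{k,t})\approx w_k$ for all $k$ and all $t>\tau$.
\item $r_t'(p_{k,t})$ is within $O(\eps)$ of $I_{k,t}$ for all $k$ and all decision periods $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply \eqref{eq:azuma} with $\lambda=\ell$ to $2+2(2M+1)T\le8cT/\Delta$ averages, specified below. By \eqref{eq:ell}, all the resulting bounds hold together with probability at least $1-\delta$.

(i) In Stage 1, $e_{i,t}=1$ exactly when $p_t\le(a+N_t-\gamma_{i,t})/b$. This threshold lies in $[0,p_{\max}]$ by Assumption~\ref{as:ineq}. Given the past and $\gamma_t$, the mean of $e_{i,t}$ is therefore $(a-\gamma_{i,t})/(bp_{\max})$. So the terms of the first sum in \eqref{eq:ab} have conditional mean $1/b$. The terms of the second, with $b$ in place of $\hat b$, have conditional mean $a$. All these terms are $O(1)$. Two uses of \eqref{eq:azuma} give first $1/\hat b\approx1/b$, hence $\hat b\approx b$ as $\eps$ is small, and then $\hat a\approx a$.

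(ii) The solution $q=(w_k+a-\gamma_t)/b$ of $x_t(q)=w_k$ lies in $[0,p_{\max}]$, again by Assumption~\ref{as:ineq}. Since $\Pi$ is $1$-Lipschitz, (i) gives $p_{k,t}\approx q$.

(iii) Suppose arm $k$ is played in period $s$, and let $x=x_s(p_s)$. The two records are $\ind[N_s<x]$ and $(x-N_s)_+$. The arm and $x$ are determined before $N_s$ is drawn. So the records have conditional means $F(x)$ and $G(x)$, and ranges of length at most $1$ and $2c$. Center them, list them in the order of the plays of arm $k$, and pad with zeros after the last play. This gives two martingale difference sequences per arm, and we apply \eqref{eq:azuma} to each for every $n\le T$.

By (ii), $x_s(p_s)\approx w_k\approx x_t(p_{k,t})$ for each such period $s$. As $F$ and $G$ are Lipschitz,
\[
|F_k-F(x_t(p_{k,t}))|\le\frac{\ell}{\sqrt{n_k}}+O(\eps),\qquad
|G_k-G(x_t(p_{k,t}))|\le\frac{2c\ell}{\sqrt{n_k}}+O(\eps).
\]
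Now compare $\hat r_{k,t}$ with \eqref{eq:deriv}. Using $\hat b\approx b$ and $c<a_{\max}$, we get
\[
|\hat r_{k,t}-r_t'(p_{k,t})|\le\frac{(2c+bp_{\max})\ell}{\sqrt{n_k}}+O(\eps)\le\Delta_k+O(\eps),
\]
which is (iii). \qed
\end{proof}

\begin{lemma}[Derivative at the Posted Price]\label{lem:posted}
On the event of Lemma~\ref{lem:est}, rule (A) gives $r_t'(p_t)\approx0$, and rule (B) gives $|r_t'(p_t)|\le2\Delta_{k_t}+O(\eps)$.
\end{lemma}

\begin{proof}
Let $q^\pm:=(a-\gamma_t\pm c)/b\in[0,p_{\max}]$, so that $x_t(q^\pm)=\pm c$. We have $F(-c)=G(-c)=0$, while $F(x)=1$ and $G(x)=x$ for $x\ge c$. By \eqref{eq:deriv},
\[
r_t'(q^-)=\gamma_t>0,\qquad r_t'(q)=a-2bq\quad\text{for }q\ge q^+.
\]
In particular, $u:=r_t'(q^+)=2\gamma_t-2c-a\approx\hat u_t$.

Every point of $[-c,c]$ is within $2\Delta$ of some $w_k$. By Lemma~\ref{lem:est}(ii), every $q\in[q^-,q^+]$ thus has $q\approx p_{k,t}$ for some $k$. Since $r_t'$ is Lipschitz, Lemma~\ref{lem:est}(iii) shows that
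\begin{equation}\label{eq:cover}
\text{for every $q\in[q^-,q^+]$, the value $r_t'(q)$ is within $O(\eps)$ of some $I_{k,t}$.}
\end{equation}

\emph{Rule (A).} Here $u\ge-O(\eps)$. This follows from $u\approx\hat u_t$ if $\hat u_t\ge0$, and from \eqref{eq:cover} at $q^+$ if all intervals lie above $0$. Since $\frac a{2b}-q^+=\frac u{2b}$, the price $q:=\max\{q^+,\frac a{2b}\}$ satisfies $q\approx\frac a{2b}\approx p_t$. Hence $r_t'(p_t)\approx r_t'(q)=a-2bq\approx0$.

\emph{Rule (B).} Here $\hat u_t<0$, so $u\le O(\eps)$. Then $r_t'(q)\approx0$ for some $q\in[q^-,q^+]$: take $q^+$ if $u\ge0$, and use the intermediate value theorem otherwise. By \eqref{eq:cover}, some interval is within $O(\eps)$ of $0$, and hence so is the closest one, $I_{k_t,t}$. This interval has length $2\Delta_{k_t}$ and is also within $O(\eps)$ of $r_t'(p_t)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
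Work on the event of Lemma~\ref{lem:est}. By Lemma~\ref{lem:tangent}, each of the first $\tau+2M+1$ periods costs $O(1)$. By Lemmas~\ref{lem:tangent} and~\ref{lem:posted}, a decision period costs $O(\eps^2)$ under rule (A) and $O(\eps^2+\ell^2/n_{k_t})$ under rule (B). Each arm is played at most once with any given value of its counter. Since $2M+1=O(T^{1/4})$,
\[
\mathit{Regret}=O\Bigl(\tau+(2M+1)+T\eps^2+(2M+1)\sum_{n=1}^T\frac{\ell^2}n\Bigr)=O\bigl(\ell^2\sqrt T\bigr).
\]
As $\ell^2=O(\log(T/\delta))$, the theorem follows. \qed
\end{proof}

\begin{remark}
The constant depends on the noise law only through $c$ and $L_F$. The bound holds for every $T\ge2$, and also when inventories react to past prices and sales.
\end{remark}

\section{Discussions}\label{sec:disc}

\paragraph{Extension to a Policy without Confidence Bounds.}
If the algorithm may be changed, Lemmas~\ref{lem:est} and~\ref{lem:posted} can be dropped as well. We use two uncensored prices, as pointed out in \cite{ZWL}. Let $h:=(\gamma_{\min}-\gamma_0)/b_{\max}$. By Assumption~\ref{as:ineq}, $0<h<p_{\max}$, and demand at prices of at least $p_{\max}-h$ never exceeds $\gamma_{\min}$. Let $H$ be the CDF of $d_t(p_{\max})$, which is a translate of $F$. Then \eqref{eq:deriv} reads $r_t'(p)=m_t(p;b,H)$, where
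\[
m_t(p;\beta,J):=\gamma_t-\int_{-\infty}^yJ-\beta p\,J(y),\qquad y:=\gamma_t-\beta(p_{\max}-p).
\]
With $n:=\lceil\sqrt{T\log(4/\delta)}\rceil$, the policy is as follows.
\begin{enumerate}
\item Post $p_{\max}$ for $n$ periods, and let $\hat H$ be the empirical CDF of the sales.
\item Post $p_{\max}-h$ for $n$ periods, and let $\hat b$ be the projection of $\frac1{nh}\sum_{i=1}^n(D_{n+i}-D_i)$ onto $[b_{\min},b_{\max}]$.
\item Afterwards post $p_t:=\sup\{p\in[0,p_{\max}]:m_t(p;\hat b,\hat H)\ge0\}$.
\end{enumerate}
The set in step 3 contains $0$, because $y\le\gamma_t$ and $\hat H$ vanishes on the negative axis.

\begin{theorem}[Regret with Two Test Prices]\label{thm:plugin}
Under Assumptions~\ref{as:linear}--\ref{as:ineq}, for any adversarial inventory sequence, this policy satisfies $\mathit{Regret}=O\bigl(\sqrt{T\log(4/\delta)}\bigr)$ with probability at least $1-\delta$.
\end{theorem}

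\begin{proof}
If $2n\ge T$, the bound $O(T)$ suffices. Otherwise let $\xi:=\sqrt{\log(4/\delta)/(2n)}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that the empirical CDF of $n$ i.i.d.\ samples satisfies $\Pr[\|\hat H-H\|_\infty>\xi]\le2e^{-2n\xi^2}$. Together with \eqref{eq:azuma}, it gives $\|\hat H-H\|_\infty\le\xi$ and $|\hat b-b|\le4c\xi/h$ with probability at least $1-\delta$. Replacing $b$ by $\hat b$ changes $m_t$ by $O(\xi)$, since $H$ is Lipschitz. Then replacing $H$ by $\hat H$ changes it by at most $(2c+b_{\max}p_{\max})\xi$, since the two CDFs agree outside an interval of length $2c$. So $m_t(\cdot\,;\hat b,\hat H)$ is uniformly within $O(\xi)$ of the continuous function $r_t'$ on $[0,p_{\max}]$. Approaching $p_t$ from within the set in step 3 gives $r_t'(p_t)\ge-O(\xi)$. If $p_t<p_{\max}$, approaching from the right gives $r_t'(p_t)\le O(\xi)$. If $p_t=p_{\max}$, then $r_t'(p_t)=a-2bp_{\max}\le0$. By Lemma~\ref{lem:tangent}, $\mathit{Regret}=O(n+T\xi^2)=O(n)$. \qed
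\end{proof}

\paragraph{Non-Lipschitz Noise CDF.}
Lemma~\ref{lem:tangent} does not involve $L_F$. Both regret proofs do use it, to turn a small error in price or slope into a small error in the derivative. They therefore do not settle the non-Lipschitz case raised in \cite{XWCW}.

\section{Conclusions}\label{sec:concl}

Censoring destroys strong concavity of the revenue, but expected sales remain concave in the price. One tangent line then bounds the loss by the squared derivative at every admissible price. With this bound, the $\tilde O(\sqrt T)$ guarantee for C20CB follows from the Hoeffding--Azuma inequality and a harmonic sum.

\end{document}
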